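# One Larger Chunk Is Enough: A Short Proof of the Optimal AllReduce Time with One Straggler

Claude

*Autonomous unpublished manuscript*

## Abstract

A network failure can leave one of $p\ge3$ GPUs with a NIC that is $\ell$ times slower than the others. Suppose that latency is ignored and each NIC carries one flow at a time in each direction. Chen et al. showed that the best AllReduce time for $n$ elements is then asymptotically
$$\max\Big\{\frac{2\ell(p-1)}{\ell(p-2)+2},\ \ell\Big\}\,n .$$
They obtain the lower bound from an arborescence argument and a min–max problem, and attain it by interleaving four pipeline patterns and filling the idle slots. We give a short proof of both halves. All five of their lower bounds follow from a classical count of messages and a count of NIC time. The ordinary pipelined ring attains the optimum as $n\to\infty$ once the straggler is given a larger chunk. Like the original proof, ours concerns input-independent schedules that treat coordinates separately. For elements of a finite abelian group, a short entropy argument extends the lower bounds to arbitrary coding across coordinates.

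## 1 Introduction

A server that loses a NIC can stay in a training job by moving its traffic to its remaining NICs. It then becomes a *straggler*, and the standard Ring AllReduce runs at its reduced speed. Chen et al. [1] determined how much of this slowdown is necessary. If a single straggler keeps at least half its bandwidth, the relative overhead need only be $O(1/p)$.

Their proof is considerably more involved than the answer. The lower bound tracks all servers that first learn a sum at the same instant, and then solves a separate optimization problem for each setting. The matching algorithm, OptCC, takes the straggler out of the ring. Healthy GPUs then have several partners, and their flows must be arranged to avoid collisions.

The main observation of this paper is that *the straggler can stay in the ring*. Each chunk in Ring AllReduce crosses every link twice, except for the two links at its owner, which it crosses once. Enlarging the straggler's chunk therefore relieves exactly the two slow links. One linear equation gives the right size, and flows cannot collide because each GPU has a single successor.

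The paper has three parts, all for input-independent schedules in the bandwidth-only model.

1. **Lower bounds by counting.** For algorithms that treat coordinates separately, we prove Theorems 1, 2, 3, 6 and 13 of [1], with the same constants and no optimization step (Section 3, Appendix A).
2. **Tightness from the ordinary ring.** For one straggler and one GPU per server, a ring with one larger chunk is asymptotically optimal under the one-flow-per-port rule of [1]. This holds for all $p\ge3$ and $\ell\ge1$ (Section 4).
3. **Coded algorithms.** For elements of a finite abelian group, the same lower bounds hold when messages mix coordinates arbitrarily. The proof in [1] does not cover this case (Appendix B).

Appendix A and Sections 4.1–4.3 form the complete new proof of the main result of [1]. They use no outside theorem.

**Table 1.** The two proofs, step by step.

| Step | Chen et al. [1] | This paper |
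|---|---|---|
| Total traffic | Spanning arborescence, simultaneous roots, disjoint last hops | Cut an ordered list once (classical) |
| Time lower bounds | Five min–max problems | Two counts of NIC time |
| Schedule | Four stages, two orderings, four interleaved patterns | One pipelined ring |
| Range $\ell<2$ | A second AllReduce placed in idle slots | Choice of one chunk size |

## 2 Background and Motivation

**Counting messages.** Harary and Schwenk [2] showed that $q$ parties need $2(q-1)$ one-way messages before everyone has heard from everyone; see also the survey [3]. Appendix A uses the standard argument for this fact, which looks at the first fully informed party. That argument is not ours. Patarasuk and Yuan [4] established the corresponding traffic bound for AllReduce and the optimality of the ring on equal links.

**Unequal bandwidths.** Ballan and Cohen [5] show that tree packings are optimal among uncoded schedules on symmetric networks. Yang [6, Theorem 4.2 and Corollary 4.7] gives a formula for the optimum, including the total-capacity bound in Theorem 1 below, for schedules that merge and copy separate slices. These results allow flows to share a link. They do not give the sharper bound of [1] for one flow per port, or a schedule meeting it.

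**Unequal chunks.** Yang [6] also studies unequal shard sizes. The closest precedent for our algorithm is due to Zhou and Sun [7, Theorem 6], who pipeline unequally weighted routes on a directed three-node cycle. Section 4 applies this idea to a ring of any length with two adjacent slow links. The resulting ring is optimal even against algorithms that may connect any pair of GPUs.

**Coding.** Zhou and Sun [7] allow arbitrary coding and leave open whether their cut-set bound can be improved. Appendix B combines the usual cut-and-paste property of protocols with the chain-rule proof of Shearer's inequality [8]. Sun [9] uses similar ingredients, input recoverability and conditional Shearer, for secure summation. Yang [6] has an appendix on cross-slice coding that we have not examined, so we claim no priority for the coded bound.

## 3 Theoretical Lower Bounds

This section states the bounds. Their proofs are in Appendix A.

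**Problem setting.** There are $q\ge2$ servers, each with $g$ GPUs and $g$ full-duplex NICs, so $p=gq$. Each GPU starts with a vector in $G^n$, where $G$ is a nontrivial abelian group such as $\mathbb R$. A NIC of server $i$ handles at most $1/\ell_i$ elements per time unit in each direction. Here $\ell_i\ge1$, with equality for healthy servers. For the lower bounds, communication inside a server is free, which only strengthens them.

An algorithm is a finite schedule of *transfers*, fixed independently of the inputs. Each transfer takes positive time and moves one element between two servers. That element is a function of what the sender holds when the transfer starts. The algorithm is *correct* if, for all inputs, every GPU ends with the sum $\mathbf s$ of the vectors. Its completion time is $T$.

We treat two classes of algorithms.

- **Coordinatewise.** Each transfer is labelled with a coordinate $j$. It depends only on the sender's $j$-th input entries and on received elements labelled $j$. The group $G$ is arbitrary. This is the class handled by the proof in [1, Lemma 10].
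- **Coded.** Transfers are arbitrary functions of the sender's data, and $G$ is finite.

**Any number of stragglers.** The first bound uses only the NIC rates.

**Theorem 1 (Capacity bound).** *Every correct coordinatewise or coded algorithm satisfies*
$$T\ \ge\ \max\left\{\frac{2(q-1)}{\sum_{i=1}^q 1/\ell_i},\ \max_i\ell_i\right\}\frac ng .$$

With $g=1$ and one straggler of slowdown $\ell$, this is Theorem 1 of [1]:
$$T\ \ge\ \max\left\{\frac{2\ell(p-1)}{\ell(p-1)+1},\ \ell\right\}n .$$
Taking $g=1$ with $m$ stragglers gives their Theorem 2. Taking any $g$ with one straggler gives their Theorem 3.

**One straggler with exclusive ports.** The sharper bounds of [1] charge a slow transfer to both endpoints. We call this rule *exclusive ports*. Each NIC has a send port and a receive port, and each port serves one transfer at a time. A transfer from server $i$ to server $i'$ occupies a port at each end for $\max\{\ell_i,\ell_{i'}\}$ time units. Put
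$$T^\star\ =\ \max\left\{\frac{2\ell(q-1)}{\ell(q-2)+2},\ \ell\right\}n .$$
The first entry attains the maximum when $\ell\le2$, and the second when $\ell\ge2$.

**Theorem 2 (Exclusive-port bound).** *Suppose that ports are exclusive, one server has slowdown $\ell\ge1$, and the others are healthy. Then every correct coordinatewise or coded algorithm satisfies $T\ge T^\star/g$.*

This is Theorem 13 of [1], and the case $g=1$ is their Theorem 6.

**Takeaway.** For $g=1$ and $\ell\le2$,
$$T^\star=\frac{2(p-1)n}{(p-2)+2/\ell}.$$
The numerator is the traffic of Ring AllReduce. The denominator is the combined rate of a ring with $p-2$ fast links and two slow links. To meet the bound, it should therefore suffice to keep every link of that ring busy.

## 4 Algorithm Design

Let $g=1$, so that $q=p$.

**Theorem 3 (Matching ring).** *Let $p\ge3$, with one GPU of slowdown $\ell\ge1$, the others healthy, and exclusive ports. If data can be divided arbitrarily, as in [1], then for every integer $k\ge1$ a pipelined ring completes AllReduce in time at most*
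$$\Big(1+\frac{2p-3}{k}\Big)T^\star .$$
*With indivisible elements and fixed $p$ and $\ell$, it is a coordinatewise algorithm with time $T^\star+O(\sqrt n)$ for a suitable $k$.*

Sections 4.1–4.3 give the proof.

### 4.1 Chunk Decomposition

Number the GPUs modulo $p$, with the straggler at $0$, and use only the links $i\to i+1$. Split the coordinates into chunks of sizes $n_0,\dots,n_{p-1}$.

Chunk $u$ starts at GPU $u+1$ and makes $2p-2$ hops. During the first $p-1$ hops, each receiver adds its own entries, so GPU $u$ obtains the sum. The remaining $p-1$ hops copy that sum to everyone else.

This route consists of two full laps without the last two hops, which would be $u-1\to u$ and $u\to u+1$. Hence
$$\text{link } i\to i+1 \text{ carries } 2n-n_i-n_{i+1}\text{ elements.}\tag{1}$$

### 4.2 Schedule Construction

Suppose that every link can carry its load (1) in time at most $B$. Cut each chunk into $k$ equal pieces, and let piece $a\in\{1,\dots,k\}$ make its $b$-th hop in round $a+b-1$.

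In any round, a link carries at most a $1/k$ fraction of its load. All of that data is at the sender when the round begins, so it can be sent back to back. Distinct links use distinct ports. A round therefore takes at most $B/k$. There are $k+2p-3$ rounds, so
$$T\le\Big(1+\frac{2p-3}{k}\Big)B.\tag{2}$$

### 4.3 Time Analysis

Give each healthy GPU a chunk of size $c$, and give the straggler the remaining $n-(p-1)c$ elements. By (1), the time needed is
$$2n-2c\ \text{ on a fast link},\qquad \ell\,\big(n+(p-2)c\big)\ \text{ on a slow link}.$$

**Case $\ell\ge2$.** Take $c=0$. The two times are $2n$ and $\ell n$, so $B=\ell n=T^\star$.

**Case $\ell<2$.** Equating the two times gives
$$c=\frac{(2-\ell)\,n}{\ell(p-2)+2},\qquad B=2n-2c=\frac{2\ell(p-1)\,n}{\ell(p-2)+2}=T^\star .$$
Since $1\le\ell<2$, we have $0<c\le n/p$, so all chunk sizes are positive.

In both cases, (2) is the first claim of Theorem 3. For indivisible elements, round each piece size up and pad the vectors with zeros. A link carries fewer than $2p$ pieces per round, so each round grows by at most $2p\ell$. Choosing $k=\lceil\sqrt n\,\rceil$ gives $T\le T^\star+O(\sqrt n)$. ∎

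### 4.4 Extensions to Multiple Stragglers and Multi-GPU Servers

The other two constructions in [1] also have short replacements. Neither is needed for Theorems 1–3. We assume divisible data and exclusive ports, and report times in the limit $k\to\infty$.

**Multiple stragglers, one GPU per server.** Let the stragglers have slowdowns $\ell_1\ge\dots\ge\ell_m$, and suppose there are $h=p-m\ge m$ healthy GPUs. Each healthy GPU owns $n/h$ coordinates, cut into $k$ pieces. In round $a=1,\dots,k+1$, it collects piece $a$ from every other GPU and returns the sum of piece $a-1$, whenever those pieces exist.

A port of straggler $i$ has total busy time $\ell_i n$. A healthy port has total busy time $\big(2(h-1)+\sum_{i\le m}\ell_i\big)n/h$. Each round contains at most a $1/k$ fraction of this work.

Gonzalez and Sahni [10] proved that any nonnegative matrix of sender–receiver durations can be scheduled preemptively, without port conflicts, in time equal to its largest row or column sum. Applying this in each round gives limiting time at most
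$$\max\Big\{\ell_1,\ \frac{2(h-1)+\sum_{i\le m}\ell_i}{h}\Big\}\,n .$$
Put $L=\max\{2,\ell_1\}$. Since $2(h-1)+mL\le hL+2(m-1)$, our time is at most $\big(L+2(m-1)/h\big)n$, the time in [1, Appendix D].

**One straggler, multiple GPUs per server.** Let $q\ge3$ and $g\ge2$, and give each GPU an NVLink rate of $v$ in each direction. Split the vector into $g$ parts. The $a$-th GPUs of the servers run our ring on part $a$, which needs time at most $T^\star/g$ on each link.

Add one pipeline step before the ring, in which each GPU collects and sums its part from its siblings. Add one after the ring, in which it returns the result to them. Each GPU sends $2n/g$ elements to each sibling, and in every round $g-1$ cyclic shifts schedule these transfers without conflict. The limiting time is at most
$$\frac1g\max\Big\{T^\star,\ \frac{2(g-1)n}{v}\Big\}.$$
At $v=g-1$ this equals $\max\{2,\ell\}\,n/g$, the time of the schedule constructed in [1, Appendix E]. Since $T^\star\ge2(q-1)n/q$, it meets Theorem 2 for every $\ell$ once $v\ge(g-1)q/(q-1)$. Chen et al. also sketch exact optimality for $\ell<2$ at $v=g-1$, which we do not claim.

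## 5 Evaluation

We report no experiments, but the example $p=5$, $\ell=3/2$ used in [1] to illustrate bubble filling can be checked by hand. Measure data in units of $n/13$. The chunk sizes are then $(9,1,1,1,1)$.

| Links | Number | Load on each | Time per unit | Busy time |
|---|---|---|---|---|
| Fast | 3 | $26-1-1=24$ | $1$ | $24$ |
| Slow | 2 | $26-9-1=16$ | $3/2$ | $24$ |

Theorem 2 gives the same value, $T^\star=24$. With equal chunks, each slow link would need time $31.2$.

## 6 Conclusion

With one straggler, one GPU per server and exclusive ports, the asymptotically optimal AllReduce time has a simple explanation. A count of messages and port time gives the lower bound, and a ring with one larger chunk meets it. The analysis concerns bandwidth only. How this ring compares with OptCC once per-message latency is included remains to be measured.

## Appendix A. Proofs of the Lower Bounds

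Set the inputs of all but one GPU per server to zero, so that server $i$ holds a single vector $\mathbf x_i$. List the transfers by completion time, breaking ties arbitrarily. Since transfers take positive time, each depends only on its sender's input and on earlier entries of the list received by that sender. Let $R_i$ be the number of transfers that server $i$ receives, and let $F=\sum_iR_i$.

**Lemma 4 (Traffic).** *Every correct coordinatewise or coded algorithm has $R_i\ge n$ for all $i$, and $F\ge2(q-1)n$.*

*Proof for coordinatewise algorithms.* Fix a coordinate $j$, set all other coordinates to zero, and keep only the transfers labelled $j$. Call a server *informed* after a prefix of the list if its input and what it has received determine $s_j$. Nobody is informed at the start and everybody is at the end. So every server receives a transfer.

Take the shortest prefix after which some server $r$ is informed. Its last transfer has only one receiver, so no other server is informed yet. Each of the other $q-1$ servers must therefore **receive after the prefix**. Each must also **send within the prefix**, since otherwise changing its input would change $s_j$ without changing anything $r$ has seen. This gives $2(q-1)$ distinct transfers. Sum over $j$. ∎

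The coded case is proved in Appendix B.

*Proof of Theorem 1.* Server $i$ receives at rate at most $g/\ell_i$. By Lemma 4,
$$n\le R_i\le \frac{gT}{\ell_i}\quad\text{for every } i,\qquad\text{and}\qquad 2(q-1)n\le\sum_iR_i\le gT\sum_i\frac1{\ell_i}.\qquad∎$$

*Proof of Theorem 2.* For $\ell\ge2$ the claim is $T\ge\ell n/g$, which Theorem 1 gives. Let $\ell<2$, and let $X$ be the number of transfers to or from the straggler. We count port time as in [1], but add the send and receive directions together. The straggler has $2g$ ports and the healthy servers have $2g(q-1)$, so
$$\ell X\le2gT,\qquad 2(F-X)+\ell X\le2g(q-1)T .$$
With Lemma 4, these give
$$2(q-1)n\ \le\ F\ \le\ g(q-1)T+\Big(1-\frac\ell2\Big)X\ \le\ gT\Big(q-2+\frac2\ell\Big),$$
which is $T\ge T^\star/g$. ∎

## Appendix B. Coding Across Coordinates

*Proof of Lemma 4 for coded algorithms.* With $\mathbf x_i$ fixed, the sum can take $|G|^n$ values, and the $R_i$ elements received by server $i$ determine it. Hence $R_i\ge n$.

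Now let the inputs be independent and uniform on $G^n$, and measure entropy in base $|G|$. Then $H(\mathbf s)=n$. Let $M=(m_1,\dots,m_F)$ be the list of transmitted elements, and let $M_i$ be the sublist sent or received by server $i$.

**The full list determines the inputs.** Suppose two input tuples $\mathbf x$ and $\mathbf x'$ produce the same $M$. In $\mathbf x$, replace $\mathbf x_i$ by $\mathbf x_i'$. By induction along the list, this hybrid also produces $M$, because each sender sees what it saw in one of the two original runs. A server other than $i$ cannot distinguish the hybrid from $\mathbf x$. The two sums therefore agree, and $\mathbf x_i=\mathbf x_i'$. This holds for every $i$, so
$$H(M\mid\mathbf s)=qn-n .$$

**Each server sees little beyond the sum.** The $n$ input elements and $R_i$ received elements of server $i$ determine both $M_i$ and $\mathbf s$. Thus $H(M_i,\mathbf s)\le n+R_i$, that is,
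$$H(M_i\mid\mathbf s)\le R_i .$$

**Each transfer is seen twice.** Put $h_t=H(m_t\mid m_1,\dots,m_{t-1},\mathbf s)$. By the chain rule, and because conditioning does not increase entropy, $H(M_i\mid\mathbf s)$ is at least the sum of $h_t$ over the transfers in $M_i$. Every transfer belongs to exactly two sublists. Therefore
$$F=\sum_iR_i\ \ge\ \sum_iH(M_i\mid\mathbf s)\ \ge\ 2\sum_th_t\ =\ 2H(M\mid\mathbf s)\ =\ 2(q-1)n.\qquad∎$$

**Remark 5.** In the model of Zhou and Sun [7], with $K$ nodes and link bandwidths $\beta_{ij}$, Lemma 4 bounds the computation rate by $\sum_{i\ne j}\beta_{ij}/(2(K-1))$. This equals the rate they achieve on uniform complete, cyclic, ring and hypercube networks.
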